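\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PD}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gm}[1]{\mathbin{\#_{#1}}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\amp}{amp}
\DeclareMathOperator{\dist}{dist}

\title{Noise amplification under symmetric pullback geometry\\ on non-symmetric data manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pulling back a symmetric space through a diffeomorphism gives closed-form geodesics on the data space $\R^d$. These interpolate the data exactly and stably if the diffeomorphism is isometric at the data and maps the data manifold onto a totally geodesic submanifold, which is only possible for locally symmetric data manifolds. This work determines, up to a constant factor in the exponent, what can be achieved otherwise. The data manifold is a small convex ball in a smooth $k$-dimensional submanifold and is not locally symmetric, and the diffeomorphism is still isometric at the data. We measure the worst ratio of interpolation error to noise, over all noise levels between $\eps$ and $1$. The first part of the paper shows that for every symmetric space this ratio is at least $c\,\eps^{-1/(\log_2 d+4)}$. The second part constructs, for $d\ge 10^5k^2$, pullbacks of products of positive definite matrix manifolds and a Euclidean factor with ratio at most $C\,\eps^{-17/\log_2(d/k^2)}$. Here $c$ and $C$ depend on the data manifold and the symmetric space, but not on $\eps$. So for fixed $k$ the optimal exponent has order $1/\log d$. In contrast, the optimal exponent for Euclidean pullbacks is exactly $1/2$ once $d\ge4k^3$, and for hyperbolic and spherical pullbacks it is at least $1/5$ in every dimension.
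\end{abstract}

\section{Introduction}

Data in $\R^d$ often concentrate near a curved submanifold of low dimension. A basic demand on any geometry used to analyse such data is that it interpolates along this submanifold, also when the end points are noisy. Diepeveen \cite{diepeveen} proposed to obtain such a geometry by pulling back a symmetric space $\M$ through a diffeomorphism $\varphi:\R^d\to\M$. The geodesics are then explicit,
\[
\gamma^\varphi_{x,y}(t)=\varphi^{-1}\bigl(\gamma_{\varphi(x),\varphi(y)}(t)\bigr),
\]
and the analysis in \cite{diepeveen} leads to two recommendations. The diffeomorphism should send the data manifold onto a totally geodesic submanifold of $\M$, and its differential should be isometric at the data. Whether such diffeomorphisms exist is left open there.

Both recommendations can be followed only for special data. Totally geodesic submanifolds of symmetric spaces are locally symmetric, so the data manifold has to be locally symmetric too. For a surface this means constant curvature, which already excludes a piece of a paraboloid. For all other data one has to give up exactness, and the issue is how much is lost.

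To measure the loss, let $\D\subset\R^d$ be the data manifold and let $\gamma^\D_{x,y}$ be its own geodesics. The \emph{interpolation error} at noise level $\delta$ is
\begin{equation}\label{eq:err}
\err_\varphi(\delta):=\sup\Bigl\{\|\gamma^\varphi_{\tilde x,\tilde y}(t)-\gamma^\D_{x,y}(t)\|_2\;\Big|\; x,y\in\D,\ \|\tilde x-x\|_2\le\delta,\ \|\tilde y-y\|_2\le\delta,\ t\in[0,1]\Bigr\},
\end{equation}
and the \emph{noise amplification} above the noise floor $\eps\in(0,1]$ is
\begin{equation}\label{eq:amp}
\amp_\varphi(\eps):=\sup_{\eps\le\delta\le1}\frac{\err_\varphi(\delta)}{\delta}.
\end{equation}
This single number accounts for both accuracy and stability. When both recommendations are met, the error is of order $\delta$ \cite[Thm.~3.4]{diepeveen} and the amplification stays bounded as $\eps\to0$.

We keep the isometry recommendation and drop the other one. This raises two questions: \emph{how small can the noise amplification be on data that are not locally symmetric?} And \emph{does the answer depend on which symmetric space is pulled back?}

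\subsection{Related work}

We know of no earlier upper or lower bound for \eqref{eq:amp} on non-symmetric data. Three lines of work come closest.

\paragraph{Learning pullback geometry} has been made scalable through normalizing flows \cite{score}, has been corrected for a lack of isometry \cite{iso}, and has been extended to multimodal data \cite{multimodal}. For stability these works appeal to local isometry, as in \cite{diepeveen}. They do not ask what the best diffeomorphism can achieve when the geometry of the data differs from that of the target.

\paragraph{Choosing a latent space for curved data} has been studied for flat and for curved latent spaces. Braunsmann, Rajkovi\'c, Rumpf and Wirth \cite{bending} learn Euclidean embeddings of low bending and distortion. They suggest that a decoder trained on linear interpolants might compensate for the remaining curvature. Our results on Euclidean pullbacks confirm this for diffeomorphisms and determine the price. Matrix manifolds have been compared empirically with spaces of constant curvature in graph embedding \cite{cruceru}. We prove a separation between the two for interpolation.

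\paragraph{Identities between nested means} are the link between our two bounds. Flat midpoints satisfy the bisymmetry identity \cite{aczel}, and symmetric spaces are characterised by identities for their reflections \cite{loos}. For the matrix geometric mean, Poloni \cite{poloni} conjectured that compositions have no unexpected symmetries. A related freeness theorem, for groups with roots, is due to Jaikin-Zapirain \cite{jaikin}. We need a statement of this kind with an explicit matrix size, and prove it directly.

\subsection{Contributions}

Throughout, $\D$ is a small convex ball in a $k$-dimensional submanifold of $\R^d$ and is not locally symmetric, and diffeomorphisms are isometric at $\D$. Constants may depend on $\D$ and $\M$, but not on $\eps$.

\paragraph{A lower bound for every symmetric space.}
Every such pullback has $\amp_\varphi(\eps)\ge c\,\eps^{-1/(\log_2d+4)}$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}). No bound on $\varphi^{-1}$, or on $\varphi$ away from the data, is assumed. So the bounded amplification available in \cite{diepeveen} extends to no data manifold of this kind.

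\paragraph{A construction that matches the order of the exponent.}
For $d\ge10^5k^2$ there is a product $\M$ of positive definite matrix manifolds and a Euclidean factor, and for each $\eps$ a diffeomorphism onto $\M$, with $\amp_\varphi(\eps)\le C\,\eps^{-17/\log_2(d/k^2)}$ (Theorem~\ref{thm:upper}). The main ingredient is that matrices of size $10^h$ distinguish any two formally different nested geometric means of depth $h$ (Theorem~\ref{thm:separation}).

\paragraph{A separation between target spaces.}
The targets used in the experiments of \cite{diepeveen} cannot match this. For Euclidean space the optimal exponent is exactly $1/2$ once $d\ge4k^3$ (Theorems~\ref{thm:flat} and~\ref{thm:upper}). For hyperbolic space and the sphere it is at least $1/5$ in every dimension (Corollary~\ref{cor:lower}).

\subsection{Outline}

Section~\ref{sec:prelim} fixes the setting and states two standard lemmas, which are proved in Appendix~\ref{app}. Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:separation} studies nested interpolation of positive definite matrices, and Section~\ref{sec:upper} uses the outcome to construct diffeomorphisms. Section~\ref{sec:conclusions} discusses what remains open.

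\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

As in \cite{diepeveen}, a set is \emph{geodesically convex} if any two of its points $p,q$ are joined in it by a unique length-minimising geodesic. We abbreviate $p\gm{t}q:=\gamma_{p,q}(t)$. A Riemannian manifold is \emph{locally symmetric} if its curvature tensor satisfies $\nabla R=0$. A \emph{symmetric space} is a connected globally symmetric Riemannian manifold. Such a space is homogeneous and real-analytic, and its geodesic reflections are isometries.

We write $\PD(m)$ for the symmetric space of positive definite quadratic forms on $\R^m$ with the affine-invariant metric. It is a Hadamard manifold, and $P\gm{t}P'=P^{1/2}(P^{-1/2}P'P^{-1/2})^tP^{1/2}$ is the weighted geometric mean. For $t\in[0,1]$ it has the following properties \cite{kuboando}.
\begin{enumerate}[label=(M\arabic*)]
\item If $P$ and $P'$ are diagonal in some basis, with entries $p_i$ and $p_i'$, then $P\gm{t}P'$ is diagonal in that basis with entries $p_i^{1-t}(p_i')^t$.
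\item $P\gm{t}P'$ is monotone in $P$ and in $P'$.
\item $(P\gm{t}P')|_W\le P|_W\gm{t}P'|_W$ for every subspace $W$.
\end{enumerate}

\subsection{Interpolation on data patches}\label{sec:patches}

Let $2\le k<d$, and give a smooth embedded $k$-dimensional submanifold of $\R^d$ its induced metric. A \emph{data patch} is a closed geodesic ball $\D$ in it that lies in the interior of a concentric closed ball $\D'$ with the following properties: $\D'$ is a smoothly embedded disc, both balls are geodesically convex, and $x\gm{t}y$ is smooth on $\D'\times\D'\times[0,1]$. All sufficiently small balls about a point are data patches.

Let $\M$ be a $d$-dimensional symmetric space. A smooth diffeomorphism $\varphi$ from $\R^d$ onto a geodesically convex open subset of $\M$ is \emph{admissible} if $D_x\varphi$ is a linear isometry for every $x\in\D$. This says that the isometry penalty in the learning problem of \cite[Sec.~5]{diepeveen} vanishes on all of $\D$.

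An \emph{expression} of depth $0$ is a point of $\D'$, called a leaf. If $e$ and $e'$ are expressions and $t\in[0,1]$, then the formal symbol $e\gm{t}e'$ is an expression, whose depth exceeds the larger of their depths by one. Evaluating with the geodesics of $\D'$ gives a value $e_\D$. Mapping the leaves by $\varphi$ and evaluating in $\M$ gives a value $e_\M$.

We need two standard facts. The first says that midpoints detect curvature and its derivative.

\begin{lemma}\label{lem:midpoint}
Let $o$ be an interior point of a data patch, and let $\mu(u,v):=\log_o(\exp_ou\gm{1/2}\exp_ov)$.
\begin{enumerate}[label=(\roman*)]
\item If $R\ne0$ at $o$, there are arbitrarily small $u,v$ with $\mu(u/2,v/2)\ne\mu(u,v)/2$.
\item If $\nabla R\ne0$ at $o$, there are arbitrarily small $u,v$ and a linear functional $\ell$ such that
\[
\psi(s):=\ell\bigl(\mu(su,sv)+\mu(-su,-sv)\bigr)
\]
has a non-zero Taylor series at $s=0$.
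\end{enumerate}
\end{lemma}

The second is the compactness property behind Bautin ideals, see \cite{yomdin}.

\begin{lemma}\label{lem:bautin}
Let $X(\rho;\theta)$ be a vector-valued real-analytic map near $(\rho_*;0)$. Let $\rho_j\to\rho_*$, and suppose that no $X(\rho_j;\cdot)$ has zero germ at $0$.

Then, along a subsequence, there are constants $c_j\ne0$ such that $X(\rho_j;\cdot)/c_j$ converges in $C^1$, on a fixed neighbourhood of $0$, to an analytic map with non-zero Taylor series at $0$.
\end{lemma}

\section{Lower bounds for interpolation on $(\R^d,(\cdot,\cdot)^\varphi)$}\label{sec:lower}

The error made in one interpolation can be regarded as noise for the next one. A pullback with small amplification therefore evaluates nested interpolations accurately. We will see that this conflicts with coincidences that hold in $\M$ but fail in $\D$.

\subsection{Pulling back Euclidean space}

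We first make the above observation precise.

\begin{lemma}\label{lem:propagation}
Let $A:=\amp_\varphi(\eps)$ and suppose that $A^n\eps\le1$. Let $e,e'$ be expressions of depth at most $n$ with leaves in $\D$ and with $e_\M=e'_\M$.

Then, $\|e_\D-e'_\D\|_2\le2A^n\eps$.
\end{lemma}

\begin{proof}
Taking $t=0$ in \eqref{eq:err} shows that $A\ge1$. We claim that $\|\varphi^{-1}(e_\M)-e_\D\|_2\le A^j\eps$ if $e$ has depth at most $j\le n$. This is clear for leaves. The induction step is \eqref{eq:amp} with $\delta=A^{j-1}\eps\in[\eps,1]$. The triangle inequality now gives the result.
\end{proof}

For flat targets a coincidence is available at depth two.

\begin{theorem}[Instability of Euclidean pullbacks]\label{thm:flat}
Let $\D\subset\R^d$ be a data patch that is not flat.

Then, there is $c=c(\D)>0$ such that $\amp_\varphi(\eps)\ge c\,\eps^{-1/2}$ for all diffeomorphisms $\varphi:\R^d\to\R^d$ and all $\eps\in(0,1]$.
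\end{theorem}

\begin{proof}
The expressions $(o\gm{1/2}a)\gm{1/2}(o\gm{1/2}b)$ and $o\gm{1/2}(a\gm{1/2}b)$ always agree in Euclidean space. By Lemma~\ref{lem:midpoint}~(i) we can choose $o,a,b\in\D$ so that their values in $\D$ are at distance $\Delta>0$. Lemma~\ref{lem:propagation} gives $\amp_\varphi(\eps)^2\eps\ge\min\{1,\Delta/2\}$.
\end{proof}

\subsection{Pulling back a general symmetric space}

Section~\ref{sec:separation} will show that no fixed pair of expressions plays this role for all symmetric spaces. Instead we proceed in three steps. We write down a family of expressions with more parameters than $\M$ can record. We then find a direction in parameter space along which the value in $\D$ has to be constant. Finally, the reflections of $\M$ produce so many further directions of this kind that $\D$ has to be symmetric.

\begin{theorem}[Instability of symmetric pullbacks]\label{thm:lower}
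Let $\D\subset\R^d$ be a data patch that is not locally symmetric, and let $\M$ be a $d$-dimensional symmetric space. Let $\nu$ be an integer such that any two tangent vectors at a point of $\M$ are tangent to a totally geodesic submanifold of dimension at most $\nu$, and let $n:=\lfloor\log_2\nu\rfloor+4$.

Then, there is $c=c(\D,\M)>0$ such that $\amp_\varphi(\eps)\ge c\,\eps^{-1/n}$ for all admissible $\varphi$ and all $\eps\in(0,1]$.
\end{theorem}

\begin{proof}
\emph{Step 1: a family of expressions.}
Choose an interior point $o$ at which $\nabla R\ne0$. Take $u,v,\ell,\psi$ from Lemma~\ref{lem:midpoint}~(ii), with $u,v$ so small that $a:=\exp_ou$ and $b:=\exp_ov$ lie in a normal ball inside $\D$. Let $N:=2^{n-3}$, so that $N>\nu$. For $(t,s)\in[0,1]^N\times[0,1]^N$, combine the $N$ expressions
\[
o\gm{t_i}\bigl((o\gm{s_i}a)\gm{1/2}(o\gm{s_i}b)\bigr),\qquad i=1,\dots,N,
\]
by a complete binary tree of midpoints. This gives an expression $e(t,s)$ of depth $n$.

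In normal coordinates at $o$, the $i$th expression has value $t_i\,\mu(s_iu,s_iv)$. This formula also makes sense for small negative parameters. Applying $\mu$ along the tree, we get a smooth map $E$ on a full neighbourhood of $0\in\R^{2N}$, with $e(t,s)_\D=\exp_oE(t,s)$ when all parameters are non-negative. The linearisation of $\mu$ at $0$ is the arithmetic mean, so
\begin{equation}\label{eq:E}
E(t,s)=\frac1N\sum_{i=1}^Nt_i\,\mu(s_iu,s_iv)+\mathcal O(\|t\|_2^2).
\end{equation}

Now fix $p\in\M$. Composing $\varphi$ with an isometry, we may assume that $\varphi(o)=p$. Let $\rho$ be the pair of initial velocities of the geodesics from $p$ to $\varphi(a)$ and $\varphi(b)$. By admissibility their norms are at most $\|u\|$ and $\|v\|$, so $\rho$ lies in a fixed compact set. Using the midpoint map $\mu_\M$ at $p$, we define $E_\M(\rho;t,s)$ in the same way as $E$. It is jointly analytic for $\rho$ near this compact set and $(t,s)$ in an open cube about $0$ that does not depend on $\varphi$. On the non-negative part of the cube, $e(t,s)_\M=\exp_pE_\M(\rho;t,s)$.

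Let $\iota_i$ be the involution of $\R^{2N}$ that changes the signs of $t_i$ and $s_i$. The reflection at $p$ is an isometry, so $\mu_\M$ is odd. Hence
\begin{equation}\label{eq:invariance}
E_\M(\rho;\cdot)\circ\iota_i=E_\M(\rho;\cdot),\qquad i=1,\dots,N.
\end{equation}

\emph{Step 2: a limiting vector field.}
If the theorem fails, there are admissible $\varphi_j$ and $\eps_j\in(0,1]$ with $\eta_j:=\amp_{\varphi_j}(\eps_j)^n\eps_j\to0$. We pass to subsequences freely, and assume that the corresponding $\rho_j$ converge.

Near $0$, the map $E_\M(\rho_j;\cdot)$ takes values in a linear subspace of dimension at most $\nu$. Let $r$ be the largest size of a minor of the Jacobian $\partial_tE_\M(\rho_j;\cdot)$ that does not vanish identically, so that $r\le\nu<N$. We may assume that $r$ and the position of this minor do not depend on $j$. Add one more column to it. The signed $r\times r$ minors of the resulting $r\times(r+1)$ matrix are the coefficients of a vector field
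\[
X(\rho;\cdot)=\sum_{l=1}^NX^l(\rho;\cdot)\,\partial_{t_l},
\]
whose remaining coefficients are zero. (If $r=0$, take $X=\partial_{t_1}$.) This field is jointly analytic and has non-zero germ for $\rho=\rho_j$. It annihilates $E_\M(\rho_j;\cdot)$, because all minors of size $r+1$ vanish. By Lemma~\ref{lem:bautin}, constant multiples $X_j$ of $X(\rho_j;\cdot)$ converge in $C^1$, on a smaller cube, to a field $X_*$ with non-zero Taylor series at $0$.

\emph{Step 3: using the reflections.}
Let $\iota\in\{\mathrm{id},\iota_1,\dots,\iota_N\}$. By \eqref{eq:invariance}, the pushforward $\iota_*X_j$ also annihilates $E_\M(\rho_j;\cdot)$. Start a flow line of $\iota_*X_j$ at a point of the cube with all coordinates positive. For a short time, independent of $j$, the coordinates stay positive. During this time $e(t,s)_\M$ is constant, so by Lemma~\ref{lem:propagation} the point $e(t,s)_\D$ moves by at most $2\eta_j$ when $j$ is large. Letting $j\to\infty$, we find that $E$ is constant along the corresponding flow line of $\iota_*X_*$.

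So the smooth function $(\iota_*X_*)E$ vanishes on the positive part of the cube, and its Taylor series at $0$ is zero. Equivalently, $X_*(E\circ\iota)$ has zero Taylor series. The same then holds for $X_*F_i$, where by \eqref{eq:E}
\[
F_i:=\ell(E-E\circ\iota_i)=\frac1N\,t_i\,\psi(s_i)+\mathcal O(\|t\|_2^2),\qquad i=1,\dots,N.
\]
The determinant of the matrix $(\partial_{t_l}F_i)$ equals $N^{-N}\prod_i\psi(s_i)$ at $t=0$, so its Taylor series is non-zero. Formal power series form an integral domain, and therefore the equations $\sum_lX_*^l\,\partial_{t_l}F_i=0$ force the Taylor series of $X_*$ to vanish. This contradicts Step~2.
\end{proof}

We can always take $\nu=d$, and for a product of $b$ spaces of constant curvature we can take $\nu=2b$.

\begin{corollary}\label{cor:lower}
In the setting of Theorem~\ref{thm:lower}, $\amp_\varphi(\eps)\ge c\,\eps^{-1/(\log_2d+4)}$. If $\M$ is a product of $b$ spaces of constant curvature, then $\amp_\varphi(\eps)\ge c\,\eps^{-1/(\log_2b+5)}$, whatever the dimension.
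\end{corollary}

\begin{remark}\label{rem:lipschitz}
Admissibility was used only to bound $\rho$. So the theorem also holds for all diffeomorphisms onto geodesically convex sets that are $L$-Lipschitz on $\D$, with $c$ depending on $L$ as well.
\end{remark}

\begin{remark}\label{rem:extrapolation}
The restriction to $t\in[0,1]$ matters. Suppose that $\varphi(\R^d)=\M$, and that \eqref{eq:err} also includes the extrapolation $t=-1$ whenever $x\gm{-1}y\in\D$. The identity $o\gm{-1}(a\gm{1/2}b)=(o\gm{-1}a)\gm{1/2}(o\gm{-1}b)$ has depth two and holds in $\M$. By Lemma~\ref{lem:midpoint}~(ii) it fails in $\D$ unless $\D$ is locally symmetric. The proof of Theorem~\ref{thm:flat} then gives the lower bound $c\,\eps^{-1/2}$ for every $\M$.
\end{remark}

\section{Nested interpolation on $\PD(m)$}\label{sec:separation}

By Lemma~\ref{lem:propagation}, small amplification requires that expressions of large depth with equal values in $\M$ have nearly equal values in $\D$. Theorem~\ref{thm:lower} rules this out beyond depth $\log_2d+4$. In this section we will see that products of the spaces $\PD(m)$ do reach a depth proportional to $\log d$.

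\subsection{Segment systems}

Some expressions agree for a trivial reason: interpolating between two points of a geodesic stays on that geodesic. We first remove this redundancy.

A \emph{segment system} is a finite set $Q$ of points, some of which are called \emph{generators}, together with an ordered list of subsets called \emph{segments}. Each segment has an injective coordinate with values in $[0,1]$. It has two \emph{end points}, with coordinates $0$ and $1$, and its other points are \emph{interior}. We require the following.
\begin{enumerate}[label=(S\arabic*)]
\item Generators are interior to no segment, and every other point is interior to exactly one.
\item Each end point of a segment is a generator or is interior to an earlier segment.
\item Two distinct segments share at most one point.
\end{enumerate}
Suppose that the generators are given values in a geodesically convex set. The point with coordinate $t$ on a segment whose end points have values $a$ and $b$ then gets the value $a\gm{t}b$. Generators have \emph{level} $0$. The level of an interior point of a segment exceeds the larger level of its end points by one.

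\begin{lemma}\label{lem:represent}
For any finite set of expressions there is a segment system, with their distinct leaves as generators, in which each expression is represented by a point. This point has level at most the depth of the expression, and it has the same value as the expression for all values of the generators.
\end{lemma}

\begin{proof}
We add subexpressions one at a time. Suppose that $e$ and $e'$ are represented by $q$ and $q'$. If $q=q'$ or $t\in\{0,1\}$, then $e\gm{t}e'$ is already represented. Otherwise, if $q$ and $q'$ lie on a common segment with coordinates $s$ and $s'$, use its point with coordinate $(1-t)s+ts'$, adding it if necessary. In the remaining case, append a new segment with end points $q,q'$ and one new interior point with coordinate $t$. Each operation preserves (S1)--(S3) and gives a point whose level exceeds the larger of the levels of $q$ and $q'$ by at most one.
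\end{proof}

Call a real function on a segment \emph{simple} if it is the maximum of five affine functions of the coordinate. The next lemma gives functions that are large off a prescribed set and remain simple.

\begin{lemma}\label{lem:height}
Let $S\subset Q$ be a segment or a single point, and let $T>0$.

Then, there is $H:Q\setminus S\to(T,\infty)$ with the following property. For every segment $\tau\ne S$, extending $H|_{\tau\setminus S}$ by any value $w\in[-T,T]$ at the point of $\tau\cap S$, if there is one, gives a simple function on $\tau$.
\end{lemma}

\begin{proof}
Treat the segments $\tau\ne S$ from last to first. Let $t_\tau$ be the coordinate of the point of $\tau\cap S$, or $-1$ if there is none, and put $V_\tau(t):=c_\tau|t-t_\tau|-T$. Choose $c_\tau$ so large that, at every point of $\tau\setminus S$, the function $V_\tau$ exceeds both $T$ and the maxima over $[0,1]$ of all $V_{\tau'}$ chosen before. Set $H:=V_\tau$ at the interior points of $\tau$ outside $S$. Finally, give the generators outside $S$ a value larger than $T$ and all these maxima.

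By (S2), $H\ge V_\tau$ at the end points of $\tau$ outside $S$. So the extended function on $\tau$ equals $\max\{V_\tau,w\}$, a maximum of three affine functions, except that it may be larger at the two end points. One sufficiently steep affine function accounts for each end point.
\end{proof}

\subsection{Separating the points of a segment system}

We will use quadratic forms whose diagonal entries, in suitable bases, are powers of a large parameter. The exponents are recorded by the following version of a non-archimedean norm, cf.\ \cite{goldman}. A \emph{gauge} on a finite-dimensional real vector space $W$ is a function $f:W\setminus\{0\}\to\R$ for which there is a basis $(e_i)$ with
\[
f\Bigl(\sum_ic_ie_i\Bigr)=\max\{f(e_i)\mid c_i\ne0\}.
\]
Such a basis is \emph{adapted} to $f$, and we put $f(0)=-\infty$. Two facts follow directly from the definition.
\begin{enumerate}[label=(G\arabic*)]
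\item Suppose that $e_1,\dots,e_5$ belong to an adapted basis. Replacing one on which $f$ is largest by $e_1+\dots+e_5$ gives another adapted basis.
\item Suppose that $W\subset W'$, and extend $f$ by a constant larger than $\max f$ on $W'\setminus W$. Every basis of $W'$ that contains an adapted basis of $W$ is adapted to this extension.
\end{enumerate}

Our strategy is to start with exponents that are only convex along each segment, and to enlarge the space until they are affine where needed. This is in the spirit of the successive dilations used in operator theory \cite{dritschel}.

\begin{theorem}[Separation of nested geometric means]\label{thm:separation}
Let $p\ne p'$ be points of a segment system, and let $p$ have level at most $h$.

Then, the generators can be given values in $\PD(10^h)$ for which $p$ and $p'$ have different values.
\end{theorem}

\begin{proof}
We construct a vector space $W$, a gauge $f_q$ on $W$ for every $q\in Q$, and a basis $B_\tau$ of $W$ for every segment $\tau$. Throughout, we maintain the following property.
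\begin{equation}\label{eq:invariant}
\text{$B_\tau$ is adapted to $f_q$ for all $q\in\tau$, and $q\mapsto f_q(e)$ is simple on $\tau$ for all $e\in B_\tau$.}
\end{equation}
Start with $W=\R v$ and $B_\tau=\{v\}$. Put $f_p(v)=0$ and $f_q(v)=H(q)>0$ for $q\ne p$, where $H$ comes from Lemma~\ref{lem:height} with $S=\{p\}$ and $T=1$. The space will only be enlarged and the gauges will only be extended.

Write $\sigma\to\tau$ if an end point of $\sigma$ is interior to $\tau$. A \emph{chain} is a sequence $\sigma_1\to\dots\to\sigma_j$ in which $p$ is interior to $\sigma_1$. We process the segments that occur in chains, from last to first. If $p$ is a generator there is nothing to process.

\emph{Step 1: processing a segment $\sigma$.}
This step defines subspaces $W_\sigma\subset W_\sigma^+$. It also adds to each $B_\tau$ with $\tau\ne\sigma$ a basis of a complement of $W_\sigma$ in $W_\sigma^+$, and removes nothing from $B_\tau$. Put
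\[
W_\sigma:=\R v+\sum_{\sigma'\to\sigma}W^+_{\sigma'},
\]
where the sum is over processed segments. By induction over the earlier steps, every $W_{\sigma'}$ and $W^+_{\sigma'}$ defined so far is spanned by a subset of $B_\sigma$. Hence so is $W_\sigma$.

For each $e\in B_\sigma\cap W_\sigma$, write $f_q(e)=\max_{i\le5}\alpha_i(q)$ on $\sigma$, with $\alpha_i$ affine. Add four new dimensions to $W$, spanned by $e_2,\dots,e_5$, and set $e_1:=e-e_2-\dots-e_5$. Replace $e$ in $B_\sigma$ by $e_1,\dots,e_5$. Let $W_\sigma^+$ be the span of all the vectors $e_i$ obtained in this way, and write $W^{\mathrm{old}}$ for the space before this step.

For $q\in\sigma$, declare the new $B_\sigma$ to be adapted to $f_q$, with $f_q(e_i):=\alpha_i(q)$ and the other values unchanged. This extends the old gauge. Next, take $H$ from Lemma~\ref{lem:height} with $S=\sigma$, and with $T$ bounding in absolute value all gauge values of non-zero vectors defined so far. For $q\notin\sigma$, extend $f_q$ by the constant $H(q)$ outside $W^{\mathrm{old}}$.

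Finally, let $\tau\ne\sigma$ be any other segment. Add to $B_\tau$ a set $K$ that contains four of the five vectors $e_i$ for each $e$. If $\tau$ meets $\sigma$, necessarily in a single point $q_0$, omit a vector for which $f_{q_0}(e_i)$ is largest. Otherwise omit any.

We check \eqref{eq:invariant}, which is clear for $\sigma$. For $q\in\tau\setminus\sigma$, the new $B_\tau$ is adapted to $f_q$ by (G2). By (G1), the union of $K$ and the old $B_\sigma$ is adapted to $f_{q_0}$. So $f_{q_0}(x+y)=\max\{f_{q_0}(x),f_{q_0}(y)\}$ for $x\in W^{\mathrm{old}}$ and $y\in\operatorname{span}K$, and the new $B_\tau$ is adapted to $f_{q_0}$ too. For $e_i\in K$, the function $q\mapsto f_q(e_i)$ is simple on $\tau$ by Lemma~\ref{lem:height}.

\emph{Step 2: the dimension.}
We have $\dim W_\sigma^+=5\dim W_\sigma$. For the first segment processed, $\dim W_\sigma=1$, and for the others $\dim W_\sigma\le\sum_{\sigma'\to\sigma}\dim W_{\sigma'}^+$. So $\dim W_\sigma^+$ is at most the sum of $5^j$ over all chains $\sigma_1\to\dots\to\sigma_j=\sigma$. There are at most $2^{j-1}$ chains with $j$ segments, and $j\le h$ because levels decrease along a chain. Hence, at the end,
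\[
\dim W=1+\frac45\sum_\sigma\dim W_\sigma^+\le1+4\sum_{j=1}^h10^{j-1}\le10^h.
\]

\emph{Step 3: from gauges to quadratic forms.}
For $\Lambda\ge1$ and a basis $(e_i)$ adapted to $f_q$, let
\[
P_q\Bigl(\sum_ic_ie_i\Bigr):=\sum_i\Lambda^{f_q(e_i)}c_i^2.
\]
We use $\lesssim$ and $\asymp$ for comparisons up to factors independent of $\Lambda$. For each fixed $x\ne0$ we have $P_q(x)\asymp\Lambda^{f_q(x)}$. Applying this to the vectors of a second adapted basis and using the Cauchy--Schwarz inequality shows that the form $P_q$ does not depend on the adapted basis, up to $\asymp$.

Give each generator $q$ the value $P_q$, and let $Y_q$ be the resulting value of any point $q$. Let $q$ be interior to $\sigma$, with coordinate $t$ and end points $a,b$. We prove two estimates by induction on the level.

First, $Y_q\gtrsim P_q$ on $W$. Indeed, (M2) gives $Y_q\gtrsim P_a\gm{t}P_b$. In the basis $B_\sigma$ the exponents are convex along $\sigma$, so (M1) gives $P_a\gm{t}P_b\gtrsim P_q$.

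Second, if $\sigma$ was processed, then $Y_q\lesssim P_q$ on $W_\sigma^+$. Each end point of $\sigma$ is a generator or is interior to a processed segment $\tau$ with $W_\sigma^+\subset W_\tau^+$. So $Y_a\lesssim P_a$ and $Y_b\lesssim P_b$ on $W_\sigma^+$. This subspace is spanned by elements of $B_\sigma$ whose exponents are affine along $\sigma$. By (M3), (M2) and (M1),
\[
Y_q|_{W_\sigma^+}\le Y_a|_{W_\sigma^+}\gm{t}Y_b|_{W_\sigma^+}\lesssim P_a|_{W_\sigma^+}\gm{t}P_b|_{W_\sigma^+}\asymp P_q|_{W_\sigma^+}.
\]

It follows that $Y_p(v)\lesssim\Lambda^{f_p(v)}=1$, whereas $Y_{p'}(v)\gtrsim\Lambda^{f_{p'}(v)}$ with $f_{p'}(v)>0$. So $Y_p\ne Y_{p'}$ for large $\Lambda$. Adding a common identity block to all generators makes the size exactly $10^h$.
\end{proof}

\subsection{Separating all expressions at once}\label{sec:faithful}

By the disc theorem \cite{palais}, there is a diffeomorphism $\Psi:\R^d\to\R^k\times\R^{d-k}$ that maps $\D'$ onto $\Omega'\times\{0\}$, where $\Omega'$ is the closed unit ball of $\R^k$. We use it to identify $\D'$, with its metric and its operations $\gm{t}$, with $\Omega'$. The patch $\D$ becomes a compact subset $\Omega$ of the interior of $\Omega'$.

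Let $\M'$ be a Hadamard manifold. A smooth map $\Phi:\R^k\to\M'$ is \emph{$h$-faithful} if any two expressions of depth at most $h$ that have the same value in $\M'$, after their leaves are mapped by $\Phi$, have the same value in $\Omega'$. To obtain such maps from Theorem~\ref{thm:separation}, we use the dimension count of Sontag \cite{sontag}, which also underlies the finite witness theorem of \cite{amir}.

\begin{proposition}\label{prop:faithful}
Let $h\ge1$, $l:=2^{h+1}(k+1)$ and $d_0\ge k(3k+11)/2$.

Then, there is an $h$-faithful map into $\PD(10^h)^l\times\R^{d_0}$, and a $1$-faithful map into $\R^{\binom{k+3}{3}}\times\R^{d_0}$, each of which restricts to an isometric embedding of $\Omega'$.
\end{proposition}

\begin{proof}
By repeating leaves, write each expression of depth at most $h$ as a complete binary tree of depth $h$. The leaves and weights of a pair of expressions then form a vector $\zeta\in\R^J$, where $J=2(2^hk+2^h-1)<l$.

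Let $\Theta$ be the space of polynomial maps of degree at most $2^{h+1}$ from $\R^k$ to the symmetric matrices of size $10^h$. For $\theta\in\Theta$, map the leaves by $x\mapsto\exp(\theta(x))$, and let $F(\zeta,\theta)$ be the squared Frobenius distance between the values of the two expressions. This function is analytic on $\R^J\times\Theta$.

Suppose that the expressions encoded by $\zeta$ have different values in $\Omega'$. By Lemma~\ref{lem:represent} they are represented by distinct points of level at most $h$. Polynomials in $\Theta$ take arbitrary values at the at most $2^{h+1}$ distinct leaves. So Theorem~\ref{thm:separation} shows that $F(\zeta,\cdot)\not\equiv0$.

If nevertheless $F(\zeta,\theta_i)=0$ for $i=1,\dots,l$, then analyticity provides multi-indices $\beta_i$ with
\[
\partial_\theta^{\beta_i}F(\zeta,\theta_i)=0\quad\text{and}\quad\nabla_\theta\partial_\theta^{\beta_i}F(\zeta,\theta_i)\ne0,\qquad i=1,\dots,l.
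\]
For each of the countably many choices of $(\beta_i)$, these conditions define a submanifold of $\R^J\times\Theta^l$ of codimension $l>J$. Its projection to $\Theta^l$ has measure zero. Hence $\Phi_1:=(\exp\theta_1,\dots,\exp\theta_l)$ is $h$-faithful for almost every $(\theta_i)$, and we can take all $\theta_i$ arbitrarily small.

In the Euclidean case, let $\Phi_1$ be a small multiple of the vector of all monomials of degree at most three. It maps any four distinct points to linearly independent vectors. So $(1-t)\Phi_1(x)+t\Phi_1(y)$ determines the measure with masses $1-t$ at $x$ and $t$ at $y$, and with it $x\gm{t}y$.

In both cases, subtracting the pullback under $\Phi_1$ from the metric of $\Omega'$ leaves a Riemannian metric on the closed ball, which we extend to the sphere $\mathbb S^k$. By Nash's theorem \cite{nash}, a closed Riemannian $k$-manifold has a smooth isometric embedding into $\R^{k(3k+11)/2}$. Restrict this embedding to $\Omega'$ and extend it to a smooth map $\Phi_2:\R^k\to\R^{d_0}$. Then $\Phi:=(\Phi_1,\Phi_2)$ has the required properties.
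\end{proof}

\section{Constructing stable diffeomorphisms}\label{sec:upper}

It remains to turn a faithful map into a diffeomorphism. The image of the data will be far from totally geodesic, and repeated interpolation generates a growing sequence of sets around it. We will arrange that $\varphi^{-1}$ places these sets in tubes around $\D$ whose radii grow geometrically. One interpolation then leads from one tube to the next, so the amplification is of the order of the ratio of consecutive radii.

\begin{proposition}\label{prop:construction}
Let $\D\subset\R^d$ be a $k$-dimensional data patch, let $\M'$ be a $(d-k)$-dimensional symmetric Hadamard manifold, and let $n\ge1$. Suppose that $\Phi:\R^k\to\M'$ is $(2n-1)$-faithful and restricts to an isometric embedding of $\Omega'$.

Then, there is $C>0$ such that for every $\eps\in(0,1]$ there is an admissible diffeomorphism $\varphi$ from $\R^d$ onto $\M'\times\R^k$ with $\amp_\varphi(\eps)\le C\eps^{-1/(n+1)}$.
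\end{proposition}

\begin{proof}
Below, $C$ denotes constants that do not depend on $\eps$.

\emph{Step 1: coordinates on the target.}
Let $\pi$ send the value in $\M'$ of an expression of depth at most $2n-1$ to its value in $\Omega'$. This is well defined by faithfulness. Both values depend continuously on the leaves and weights, which range over a compact set, so $\pi$ is continuous on a compact domain. By Tietze's theorem we extend it to a continuous map $\pi:\M'\to\Omega'$.

Identify the tangent spaces of $\M'$ with $\R^{d-k}$ by a smooth global frame. For a continuous map $g:\M'\to\R^k$, define
\[
G_g:\R^k\times\R^{d-k}\to\M'\times\R^k,\qquad G_g(x,\xi):=(q,\,x-g(q)),\quad q:=\exp_{\Phi(x)}\xi.
\]
This is a Riemannian version of two additive coupling layers \cite{nice}. Its inverse sends $(q,w)$ to $(x,\log_{\Phi(x)}q)$ with $x=w+g(q)$. So $G_g$ is a homeomorphism, and a diffeomorphism if $g$ is smooth. We write
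\[
z*_t^gz':=G_g^{-1}\bigl(G_g(z)\gm{t}G_g(z')\bigr).
\]

Define compact sets $Z_0\subset\dots\subset Z_n$ by $Z_0:=\Omega'\times\{0\}$ and
\[
Z_{j+1}:=\{(x,s\xi)\mid(x,\xi)=z*^\pi_tz',\ \ z,z'\in Z_j,\ \ s,t\in[0,1]\}.
\]
We claim that for $j<n$ and $(x,\xi)\in Z_j$, some expression of depth at most $2j$ has value $\exp_{\Phi(x)}\xi$ in $\M'$ and value $x$ in $\Omega'$. This is clear for $j=0$. Assume it for some $j<n$, and let $z=(x,\xi)$ and $z'=(x',\xi')$ lie in $Z_j$. Then $G_\pi(z)=(q,0)$ and $G_\pi(z')=(q',0)$. As $2j+1\le2n-1$, we have $\pi(q\gm{t}q')=x\gm{t}x'$, so that
\begin{equation}\label{eq:exact}
z*_t^\pi z'=\bigl(x\gm{t}x',\ \log_{\Phi(x\gm{t}x')}(q\gm{t}q')\bigr).
\end{equation}
Scaling the second coordinate by $s$ corresponds to the point $\Phi(x\gm{t}x')\gm{s}(q\gm{t}q')$ of $\M'$. This is the value of an expression of depth at most $2j+2$ whose value in $\Omega'$ is $x\gm{t}x'$. So the claim and \eqref{eq:exact} hold for all $j<n$.

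\emph{Step 2: thickening and smoothing.}
We choose $0<\eta_0\le\dots\le\eta_n=1$ and a smooth $g$ with the following property.
\begin{enumerate}
\item[(P)] Let $j<n$, and let $z=(x,\xi)$ and $z'=(x',\xi')$ be within $2\eta_j$ of $Z_j$, with $x,x'\in\Omega'$. Then $z*^g_tz'$ is within $\eta_{j+1}$ of $Z_{j+1}$, and its first coordinate is within $\eps$ of $x\gm{t}x'$.
\end{enumerate}
By \eqref{eq:exact} and uniform continuity on compact sets, we can choose $\eta_{n-1},\dots,\eta_0$ in this order so that (P) holds for $g=\pi$ with the tolerances $\eta_{j+1}$ and $\eps$ halved. Then (P) holds for every $g$ sufficiently close to $\pi$ in the uniform norm. On the closed set $\Phi(\Omega')$, the map $\pi$ is the inverse of a smooth embedding. So the Whitney approximation theorem \cite[Thm.~6.21]{lee} gives such a $g$ that is smooth, equals $\pi$ on $\Phi(\Omega')$, and satisfies $\|g\|_2\le2$ everywhere.

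\emph{Step 3: a radial rescaling.}
Let $\hat Z_j:=Z_j\cup(\R^k\times\{0\})$. For $s\in[0,1]$, the map $(x,\xi)\mapsto(x,s\xi)$ is $1$-Lipschitz and sends $\hat Z_j$ into itself. So the distance to $\hat Z_j$ is non-decreasing along every ray $s\mapsto(x,s\xi)$, $s\ge0$.

Take the indicator function of $\{\dist(\cdot,\hat Z_j)>3\eta_j/2\}$ and average it over the transformations $(x,\xi)\mapsto(x+a,B\xi)$, using a smooth probability density on $\R^k\times\mathrm{GL}(d-k)$ supported close to $(0,I)$. Call the result $\chi_j$. It is non-decreasing along rays. Since $\xi$ is bounded on $\hat Z_j$, a small enough support ensures that $\chi_j=0$ within distance $\eta_j$ of $\hat Z_j$, and that $\chi_j=1$ beyond distance $2\eta_j$. It is smooth, because it vanishes near $\{\xi=0\}$ and the group acts transitively on $\{\xi\ne0\}$.

Let $\delta_j:=\eps^{(n-j)/(n+1)}$ for $-1\le j\le n$, so that $\delta_{-1}=\eps$ and $\delta_n=1$. Let $L$ be twice a Lipschitz constant of $\Psi$ on a ball containing the $2$-neighbourhood of $\D$. Define
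\[
r(x,\xi):=\eps\|\xi\|_2+2L\sum_{j=0}^n\delta_j\chi_j(x,\xi),\qquad T(x,\xi):=\Bigl(x,\ r(x,\xi)\frac{\xi}{\|\xi\|_2}\Bigr).
\]
Near $\{\xi=0\}$ this means $T(x,\xi)=(x,\eps\xi)$, and the radial derivative of $r$ is everywhere at least $\eps$. Hence $T$ is a diffeomorphism. Put $\varphi_0:=G_g\circ T^{-1}\circ\Psi$.

\emph{Step 4: the interpolation error.}
Let $0\le j\le n$ and $\delta\in[\delta_{j-1},\delta_j]$. Take $\tilde x,\tilde y\in\R^d$ within $2\delta$ of two data points, and denote these data points by $x,y\in\Omega$. With $z:=T^{-1}\Psi(\tilde x)$ and $z':=T^{-1}\Psi(\tilde y)$, we have
\[
\gamma^{\varphi_0}_{\tilde x,\tilde y}(t)=\Psi^{-1}T(z*^g_tz').
\]
The first coordinates of $z$ and $z'$ are within $L\delta$ of $x$ and $y$. Also $r(z),r(z')\le L\delta_j$, which forces $\chi_j\le1/2$ at both points. So both lie within $2\eta_j$ of $\hat Z_j$.

In particular, $z$ and $z'$ lie in a bounded set that does not depend on $\eps$. As $\|g\|_2\le2$, the same holds for $z*_t^gz'$ and for its image under $T$. The error is therefore at most $C$. This is a bound $C\delta_j$ if $j=n$, and also if $L\delta_j\ge\dist(\Omega,\partial\Omega')$.

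In the remaining case, the first coordinates of $z$ and $z'$ lie in $\Omega'$. Both points are then within $2\eta_j$ of $Z_j$, and (P) applies. It shows that $\chi_i(z*_t^gz')=0$ for all $i>j$, so
\[
r(z*_t^gz')\le C\eps+2L\sum_{i=0}^j\delta_i\le C\delta_j.
\]
It also shows that the first coordinate of $z*_t^gz'$ is within $\eps+C\delta$ of $x\gm{t}y$. Since $\Psi^{-1}$ is Lipschitz on bounded sets, the error is again at most $C\delta_j$. In all cases,
\begin{equation}\label{eq:phi0}
\err_{\varphi_0}(2\delta)\le C\delta_j\le C\eps^{-1/(n+1)}\,\delta.
\end{equation}

\emph{Step 5: isometry in the normal directions.}
On $\Omega'$ we have $\varphi_0=(\Phi,0)$, which is an isometric embedding. Work in the coordinates given by $\Psi$. For $x\in\Omega'$, write the Gram matrices at $(x,0)$ of the Euclidean metric and of the pullback under $\varphi_0$ as $U_0^\top U_0$ and $U_1^\top U_1$, with $U_0,U_1$ upper triangular with positive diagonal. Their leading $k\times k$ blocks agree. So $U:=U_1^{-1}U_0$ has positive spectrum and fixes $\R^k\times\{0\}$ pointwise. Its principal logarithm is smooth in $x$ and vanishes on $\R^k\times\{0\}$.

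Multiply the vector field $(x,\xi)\mapsto(\log U(x))(0,\xi)$ by a cut-off function that equals one near $\Omega\times\{0\}$ and is supported in a thin neighbourhood of this set. The time-one flow fixes $\Omega\times\{0\}$ and has differential $U$ there. Let $S$ be this flow in the original coordinates. If the neighbourhood is thin enough, $S$ moves every point by at most $\eps$.

The diffeomorphism $\varphi:=\varphi_0\circ S$ is admissible, because $U^\top U_1^\top U_1U=U_0^\top U_0$. For $\delta\ge\eps$ it satisfies $\err_\varphi(\delta)\le\err_{\varphi_0}(2\delta)+\eps$, and \eqref{eq:phi0} completes the proof.
\end{proof}

Combining the two propositions gives the upper bounds.

\begin{theorem}[Stable pullbacks for arbitrary data patches]\label{thm:upper}
Let $\D\subset\R^d$ be a $k$-dimensional data patch.
\begin{enumerate}[label=(\roman*)]
\item If $d\ge10^5k^2$, let $n:=\lfloor\frac15\log_{10}(d/k^2)\rfloor$. There are a $d$-dimensional space $\M=\PD(m)^l\times\R^{d_1}$, which depends only on $k$ and $d$, and a constant $C=C(\D)$ such that for every $\eps\in(0,1]$ some admissible $\varphi:\R^d\to\M$ satisfies
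\[
\amp_\varphi(\eps)\le C\eps^{-1/(n+1)}\le C\eps^{-17/\log_2(d/k^2)}.
\]
\item If $d\ge4k^3$, there is $C=C(\D)$ such that for every $\eps\in(0,1]$ some admissible $\varphi:\R^d\to\R^d$ satisfies $\amp_\varphi(\eps)\le C\eps^{-1/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $h=2n-1$, $m=10^h$ and $l=4^n(k+1)$. Since $k\ge2$,
\[
l\dim\PD(m)+\frac{k(3k+11)}2+k\le k^2\bigl(4^n10^{4n-2}+5\bigr)\le k^210^{5n}\le d.
\]
So we can choose $d_0$ in Proposition~\ref{prop:faithful} such that the target has dimension $d-k$, and Proposition~\ref{prop:construction} applies. The second inequality follows from $n+1>\frac15\log_{10}(d/k^2)$ and $5\log_210<17$.

(ii) Since $\binom{k+3}3+k(3k+11)/2+k\le4k^3$, we can use the $1$-faithful map of Proposition~\ref{prop:faithful} and take $n=1$ in Proposition~\ref{prop:construction}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We asked how small the noise amplification of an admissible symmetric pullback can be on a data patch that is not locally symmetric, and whether the choice of symmetric space matters.

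\paragraph{A lower bound for every symmetric space.}
The amplification grows at least like a power of $1/\eps$, with exponent $1/(\log_2d+4)$. The proof needs a Lipschitz bound for $\varphi$ on the data (Remark~\ref{rem:lipschitz}). We do not know whether stretching the data without bound in a space of non-compact type can do better.

\paragraph{A construction that matches the order of the exponent.}
For fixed $k$, the exponent $\mathcal O(1/\log d)$ is attained, without mapping the data near a totally geodesic copy of itself. The two bounds on the exponent differ asymptotically by a factor of $17$, which we have not tried to optimise. The construction is an existence result. It depends on $\eps$, it gives no control over the derivatives of $\varphi$ away from the data, and it improves on Euclidean pullbacks only for $d\ge10^{10}k^2$. Whether such diffeomorphisms can be learned in moderate dimension is open.

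\paragraph{A separation between target spaces.}
As $d$ grows, products of positive definite matrix manifolds drive the exponent to zero, whereas products of a bounded number of spaces of constant curvature do not. This advantage concerns interpolation. If extrapolation is required as well, no global pullback has exponent below $1/2$ (Remark~\ref{rem:extrapolation}). The corresponding question for barycentres is open.

\appendix

\section{Proofs of the lemmas in Section~\ref{sec:patches}}\label{app}

\subsection{Proof of Lemma~\ref{lem:midpoint}}

\begin{proof}
Let $\Gamma$ denote the Christoffel symbols in normal coordinates at $o$. The geodesic with midpoint $m$ and velocity $w$ reaches $m\pm w-\frac12\Gamma_m(w,w)+\mathcal O(\|w\|^3)$ at times $\pm1$. Solving for $m$ gives
\begin{equation}\label{eq:christoffel}
\mu(x+w,x-w)=x+\tfrac12\Gamma_x(w,w)+\mathcal O(\|w\|^3).
\end{equation}

(i) Suppose that $\mu(u/2,v/2)=\mu(u,v)/2$ for all small $u,v$. Iterating shows that $\mu$ equals its linearisation $(u+v)/2$ near $0$. By \eqref{eq:christoffel}, $\Gamma$ vanishes near $0$, so $R=0$ at $o$.

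(ii) If no such $u,v,\ell$ exist, then every homogeneous term of even degree in the Taylor series of $\mu$ at $0$ vanishes. By \eqref{eq:christoffel}, the Taylor series of $x\mapsto\Gamma_x$ is odd. The components of $R$ are linear in $\partial\Gamma$ and quadratic in $\Gamma$, so their Taylor series are even, and their first derivatives vanish at $0$. Since $\Gamma_0=0$, this gives $\nabla R=0$ at $o$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bautin}}

\begin{proof}
Expand $X=\sum_\beta X_\beta(\rho)\theta^\beta$. The ring of analytic germs at $\rho_*$ is Noetherian. So the ideal generated by all components of all $X_\beta$ is generated by finitely many of them, say $b_1,\dots,b_r$. Let $\mathcal J$ be the ideal that these generate in the local ring of analytic germs at $(\rho_*;0)$, and let $\mathfrak m$ be the maximal ideal of that ring. Every component of $X$ lies in $\mathcal J+\mathfrak m^N$ for all $N$, and hence in $\mathcal J$ by Krull's intersection theorem. Thus
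\[
X(\rho;\theta)=\sum_{i=1}^rb_i(\rho)\,Y_i(\rho;\theta)
\]
on a fixed neighbourhood of $(\rho_*;0)$, with all $Y_i$ analytic.

Pass to a subsequence and relabel, so that $|b_1(\rho_j)|$ is the largest of the $|b_i(\rho_j)|$. Then $c_j:=b_1(\rho_j)$ is non-zero, and we may assume that the ratios $b_i(\rho_j)/c_j$ converge. So $X(\rho_j;\cdot)/c_j$ converges, with all derivatives, to an analytic map on a fixed neighbourhood of $0$. The Taylor coefficient of the limit that corresponds to $b_1$ equals $1$.
\end{proof}

\end{document}
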